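\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bw}{\mathbf{w}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bp}{\mathbf{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{\bf An Elementary Convergence Proof for the\\
Batch Sequential Quadratic Hamiltonian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Hofmann and Borz\`i on the
stationarity of accumulation points of the batch sequential quadratic
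Hamiltonian (bSQH) method. It rests on one estimate: the decrease of the loss
equals the increase of the Hamiltonian up to a quadratic error. Neither
Ekeland's principle nor subdifferential calculus is used, and a stronger
conclusion is obtained, which also applies to $L^0$-based regularizers.

In mini-batch mode, the original proof tacitly uses that the steps tend to
zero. This condition is made explicit, and an example shows that the theorem
is false without it.
\end{abstract}

\section{Introduction}

Algorithms that alternate forward and backward sweeps with the maximization of
a Hamilton--Pontryagin (HP) function go back to Krylov and Chernous'ko
\cite{KC}. Sakawa and Shindo \cite{SS} stabilized this iteration with a
quadratic penalty, whose weight is adapted in the sequential quadratic
Hamiltonian method of Breitenbach and Borz\`i \cite{BB}. Li and Hao \cite{LH}
applied the discrete Pontryagin maximum principle (PMP) to network training,
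and Hofmann and Borz\`i \cite{HB} developed the bSQH method for convolutional
neural networks (CNNs). Their main result \cite[Theorem 7.4]{HB} states that
the accumulation points of a bounded sequence of iterates are Clarke
stationary if the augmented HP functions are maximized with an error that
tends to zero. All our references to \cite{HB} concern the arXiv version of
April 2025.

The proof in \cite{HB} starts from Lipschitz estimates for the states and the
adjoints and an upper bound for the change of the loss. Ekeland's variational
principle then supplies an auxiliary sequence of almost stationary points of
the augmented HP functions. The passage to the limit requires Clarke's sum
rule, upper semicontinuity of generalized derivatives, and continuity of the
derivatives of the layers with respect to the parameters. Finally, an
induction over the layers transfers stationarity from the HP functions to the
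loss. We observe that the estimate for the change of the loss holds in both
directions. Therefore the HP functions can be eliminated \emph{before} any
limit is taken. What remains is an inequality between two values of the loss,
and all the steps from Ekeland's principle onwards disappear, as does the
Lipschitz estimate for the adjoints.

The ingredients of this argument have well-known origins. The telescoping sum
behind the estimate is a discrete form of the increment formula of Rozonoer
\cite{Roz}, and estimates of this kind were used in continuous time by Mayne
and Polak \cite{MP}. For networks, one-sided versions appear in
\cite[Theorem 2]{LH} and in the proof of \cite[Theorem 7.2]{HB}, whose
calculation we condense. The closest abstract result is due to Drusvyatskiy,
Ioffe and Lewis \cite[Corollary 3.3 and Section 5]{DIL}, who derive
stationarity from a two-sided model error and vanishing steps, again through
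Ekeland's principle. Instead, we keep a comparison point fixed while passing
to the limit. This device is familiar from majorization-minimization; see
Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, where upper bounds of the
objective are minimized exactly. None of these results is invoked in our
proofs.

Section \ref{sec:problem} fixes the learning problem and the assumptions, and
Section \ref{sec:scheme} describes the algorithm. The entire convergence proof
is contained in Section \ref{sec:conv}. In Section \ref{sec:mini}, we show
that two conditions which are used but not stated as hypotheses in \cite{HB},
one on mini-batch steps and one on the augmentation parameters, cannot be
omitted. We close with a brief conclusion.

\section{The learning problem and assumptions}\label{sec:problem}

Let $B$ be a finite set of samples. A network with $L$ layers $\lambda_l$ has
parameters $\Bu=(u_l)_{l=0}^{L-1}$ in
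$U_{ad}=U_0\times\dots\times U_{L-1}$, where each $U_l$ is a closed subset of
a Euclidean space. We write $\|\Bu\|^2=\sum_{l=0}^{L-1}\|u_l\|^2$. For a
nonempty batch $D\subseteq B$, let $\Bx_0$ collect the inputs in $D$, let
$\Lambda_l$ apply $\lambda_l$ to each sample, and let
$\Phi(\Bx)=|D|^{-1}\sum_{s\in D}\Phi_s(x^s)$ be the mean of the sample losses.
The dependence of these objects on $D$ is suppressed. The feature maps and the
regularized loss are
\[
 \Bx_{l+1}(\Bu)=\Lambda_l(\Bx_l(\Bu),u_l),\quad \Bx_0(\Bu)=\Bx_0,\qquad
 J_D(\Bu)=\Phi(\Bx_L(\Bu))+\rho\,\cR(\Bu),
\]
where $\rho\ge0$ and $\cR(\Bu)=\sum_{l=0}^{L-1}R_l(u_l)$ with
$R_l:U_l\to\R$. The task is to minimize $J_B$ over $U_{ad}$.

Set $\X_0=\{\Bx_0\}$, and let $\X_{l+1}$ be the product, over the samples, of
the convex hulls of the components of $\Lambda_l(\X_l,U_l)$. Thus $\X_l$ is
convex and contains every $\Bx_l(\Bu)$. Following \cite{HB}, we assume for
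$D=B$:
\begin{itemize}
\item[\textbf{A1}] $\Phi$ is continuously differentiable and $\nabla\Phi$ is
Lipschitz on $\X_L$.
\item[\textbf{A2}] Each $\Lambda_l$ is continuously differentiable in $\Bx$,
and $\Lambda_l$ and $\partial_x\Lambda_l$ are Lipschitz on $\X_l\times U_l$.
\end{itemize}
Since the samples are processed separately, these properties pass to every
batch $D$. The lower bound on $\Phi$ that is also assumed in \cite{HB} will
not be needed.

For a locally Lipschitz function $f$ on $U_l$, Clarke stationarity
$0\in\partial^Cf(u)$ means that
\begin{equation}\label{eq:clarke}
 \limsup_{z\to u,\ t\downarrow0}\frac{f(z+tv)-f(z)}{t}\ge0
\end{equation}
for all directions $v$. Both the definition and the proof in \cite{HB} treat
$U_l$ as a linear space at this point. To include general closed sets, we
require \eqref{eq:clarke} for those $v$ with $u+tv\in U_l$ for all small
$t>0$. On a linear space, and at interior points, this is the usual notion.

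\section{Training based on the PMP}\label{sec:scheme}

For a batch $D$, the adjoint variables are given by
\begin{equation}\label{eq:adjoint}
 \Bp_L(\Bu)=-\nabla\Phi(\Bx_L(\Bu)),\qquad
 \Bp_l(\Bu)=\partial_x\Lambda_l(\Bx_l(\Bu),u_l)^T\,\Bp_{l+1}(\Bu).
\end{equation}
Along the trajectory of $\Bu$, the HP function of layer $l$ and its
augmentation are
\[
 \cH^D_l(w;\Bu)=\Bp_{l+1}(\Bu)\cdot\Lambda_l(\Bx_l(\Bu),w)-\rho R_l(w),\qquad
 \cH^D_{l,\eps}(w;\Bu)=\cH^D_l(w;\Bu)-\frac{\eps}{2}\|w-u_l\|^2 .
\]
We denote the total increase of the HP functions by
\[
 \Delta\cH^D(\Bw,\Bu)=\sum_{l=0}^{L-1}
 \bigl(\cH^D_l(w_l;\Bu)-\cH^D_l(u_l;\Bu)\bigr).
\]

\medskip\noindent\textbf{Algorithm (bSQH, \cite{HB}).}
Fix $\Bu^{(0)}\in U_{ad}$, a batch size $M\le|B|$, and $\hat\eps_0>0$,
$\mu>1$, $\eta>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw a batch $B_k\subseteq B$ of size $M$, uniformly and independently
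of the past. Set $\eps=\hat\eps_k$.
\item Choose any trial point $\Bw\in U_{ad}$ with
\begin{equation}\label{eq:trial}
 \cH^{B_k}_{l,\eps}(w_l;\Bu^{(k)})\ge\cH^{B_k}_l(u^{(k)}_l;\Bu^{(k)}),
 \qquad l=0,\dots,L-1.
\end{equation}
\item If
\begin{equation}\label{eq:accept}
 J_{B_k}(\Bw)-J_{B_k}(\Bu^{(k)})\le-\eta\|\Bw-\Bu^{(k)}\|^2,
\end{equation}
set $\Bu^{(k+1)}=\Bw$ and $\eps_k=\eps$, and select $\hat\eps_{k+1}>0$.
Otherwise replace $\eps$ by $\mu\eps$ and return to step 2.
\end{enumerate}

We admit every selection rule such that, for some constant
$\eps_*\ge\hat\eps_0$,
\begin{equation}\label{eq:guess}
 \hat\eps_{k+1}\le\max\{\eps_*,\eps_0,\dots,\eps_k\}\qquad\text{for all }k.
\end{equation}
The two rules of \cite{HB} have this property, since they take for
$\hat\eps_{k+1}$ either $\zeta\eps_k$ or $\zeta\hat\eps_k$ with
$\zeta\in(0,1]$, or an average of earlier $\eps_i$. So does every other rule
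for which $(\eps_k)$ is bounded, as the proof in \cite{HB} requires.

\section{Convergence of the bSQH method}\label{sec:conv}

We begin with the only estimate that we need.

\begin{lemma}\label{lem:increment}
Let \textbf{A1}--\textbf{A2} hold and let $K\subseteq U_{ad}$ be bounded. Then
there is $C>0$ such that, for all $\Bu\in K$, $\Bw\in U_{ad}$ and all batches
$D$,
\begin{equation}\label{eq:increment}
 \bigl|J_D(\Bw)-J_D(\Bu)+\Delta\cH^D(\Bw,\Bu)\bigr|\le C\|\Bw-\Bu\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix one of the finitely many batches. Put $r=\|\Bw-\Bu\|$ and
$\delta_l=\Bx_l(\Bw)-\Bx_l(\Bu)$, and abbreviate $\Bx_l=\Bx_l(\Bu)$,
$\Bp_l=\Bp_l(\Bu)$ and $A_l=\partial_x\Lambda_l(\Bx_l,u_l)$. All $O$-terms are
uniform in $\Bu\in K$ and $\Bw\in U_{ad}$.

We have $\delta_0=0$, and $\delta_{l+1}=O(\|\delta_l\|+r)$ by \textbf{A2}, so
$\delta_l=O(r)$ for all $l$. Hence $\Bx_l$, $A_l$ and $\nabla\Phi(\Bx_L)$ are
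Lipschitz in $\Bu$ and thus bounded on $K$. By \eqref{eq:adjoint}, the $\Bp_l$
are bounded on $K$ as well.

On the segment from $\Bx_l$ to $\Bx_l+\delta_l$, which lies in $\X_l$,
\textbf{A2} gives $\partial_x\Lambda_l(\cdot,w_l)=A_l+O(r)$. Integrating along
this segment, we find
\[
 \delta_{l+1}-A_l\delta_l=\Lambda_l(\Bx_l,w_l)-\Lambda_l(\Bx_l,u_l)+O(r^2).
\]
The inner product of the left side with $\Bp_{l+1}$ is
$\Bp_{l+1}\cdot\delta_{l+1}-\Bp_l\cdot\delta_l$. Summation over $l$ therefore
yields
\[
 \Bp_L\cdot\delta_L=\Delta\cH^D(\Bw,\Bu)+\rho\,\cR(\Bw)-\rho\,\cR(\Bu)+O(r^2).
\]
By \textbf{A1} and \eqref{eq:adjoint}, the left side equals
$\Phi(\Bx_L)-\Phi(\Bx_L+\delta_L)+O(r^2)$, which gives \eqref{eq:increment}.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let \textbf{A1}--\textbf{A2} hold and let the $R_l$ be lower semicontinuous.
Let $(\Bu^{(k)})$ be a bounded sequence generated by the bSQH algorithm with
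\eqref{eq:guess}, such that
\begin{equation}\label{eq:gap}
 \sum_{l=0}^{L-1}\Bigl(\sup_{w\in U_l}\cH^B_{l,\eps_k}(w;\Bu^{(k)})
 -\cH^B_{l,\eps_k}(u_l^{(k+1)};\Bu^{(k)})\Bigr)\le e^{(k)},
 \qquad e^{(k)}\to0 .
\end{equation}
Let $\bar\Bu=\lim_j\Bu^{(k_j)}$ be an accumulation point. If $M<|B|$, suppose
also that
\begin{equation}\label{eq:steps}
 \Bu^{(k_j+1)}-\Bu^{(k_j)}\to0 .
\end{equation}
Then there is $\kappa>0$ such that
\begin{equation}\label{eq:prox}
 J_B(\bar\Bu)\le J_B(\Bw)+\kappa\|\Bw-\bar\Bu\|^2
 \qquad\text{for all }\Bw\in U_{ad}.
\end{equation}
In particular, if the $R_l$ are locally Lipschitz, then
$0\in\partial^C_{u_l}J_B(\bar\Bu)$ for $l=0,\dots,L-1$.
\end{theorem}

\begin{proof}
Let $C$ be the constant of Lemma \ref{lem:increment} for the set of iterates.
Summing \eqref{eq:trial} over $l$ and using \eqref{eq:increment}, we see that
every trial point satisfies
\begin{equation}\label{eq:decrease}
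 J_{B_k}(\Bw)-J_{B_k}(\Bu^{(k)})\le(C-\eps/2)\|\Bw-\Bu^{(k)}\|^2 .
\end{equation}
Thus only values $\eps<2(C+\eta)$ can be rejected, and \eqref{eq:guess} gives
$\eps_k\le\bar\eps:=\max\{\eps_*,2\mu(C+\eta)\}$ by induction.

If $M=|B|$, the values $J_B(\Bu^{(k)})$ are nonincreasing, and they are bounded
below by $J_B(\bar\Bu)$ because $J_B$ is lower semicontinuous. Then
\eqref{eq:accept} implies \eqref{eq:steps}. Hence $\Bu^{(k_j+1)}\to\bar\Bu$
for every batch size.

Now fix $\Bw\in U_{ad}$. Inserting its components into \eqref{eq:gap} and
dropping the penalty at $\Bu^{(k+1)}$, we obtain
\[
 \Delta\cH^B(\Bw,\Bu^{(k)})-\frac{\bar\eps}{2}\|\Bw-\Bu^{(k)}\|^2
 \le\Delta\cH^B(\Bu^{(k+1)},\Bu^{(k)})+e^{(k)} .
\]
Apply \eqref{eq:increment} to both sides. The terms $J_B(\Bu^{(k)})$ cancel,
and with $\kappa=C+\bar\eps/2$ we are left with
\[
 J_B(\Bu^{(k+1)})\le J_B(\Bw)+\kappa\|\Bw-\Bu^{(k)}\|^2
 +C\|\Bu^{(k+1)}-\Bu^{(k)}\|^2+e^{(k)} .
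\]
The lower limit along $k=k_j$ gives \eqref{eq:prox}.

Finally, take $\Bw=\bar\Bu+t\Bv$, where $\Bv$ has the single nonzero block $v$
in layer $l$. By \eqref{eq:prox}, the difference quotient in \eqref{eq:clarke}
at $z=\bar u_l$ is at least $-\kappa t\|v\|^2$, so its upper limit is
nonnegative.
\end{proof}

Inequality \eqref{eq:decrease}, with $C$ taken for $K=\{\Bu^{(k)}\}$, also
shows that each search for $\eps_k$ terminates. The assumption in \cite{HB}
that $\partial_u\Lambda_l$ exists and is continuous has not been used.
Moreover, \eqref{eq:prox} holds for the discontinuous regularizer
$R_l(u)=\frac\alpha2\|u\|^2+(1-\alpha)\|u\|_0$, $\alpha\in[0,1)$, which is used
for sparse training in \cite{HB} but is not covered by the convergence theorem
there.

\section{The conditions on the steps and the augmentation parameters}
\label{sec:mini}

The results of this section are not needed for Theorem \ref{thm:main}. They
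explain its formulation. Condition \eqref{eq:steps} is absent from the
statement of \cite[Theorem 7.4]{HB}. It enters the proof there when a
convergent subsequence is relabelled as $(\Bu^{(k)})$ and
$\|u_l^{(k+1)}-u_l^{(k)}\|\to0$ is inferred for consecutive iterates. In
full-batch mode this limit is correct, as we have seen. In mini-batch mode it
can fail, and the conclusion can fail with it.

For the examples, we take one layer $\lambda_0(x,u)=u$ with $U_0=\R$ and
$\rho=0$. Then $\Delta\cH^D(w,u)=-J_D'(u)(w-u)$, and the left side of
\eqref{eq:gap} equals
\begin{equation}\label{eq:gap1d}
 \frac{\eps_k}{2}\Bigl(u^{(k+1)}-u^{(k)}+\frac{J_B'(u^{(k)})}{\eps_k}\Bigr)^2 .
\end{equation}

\begin{proposition}\label{prop:counter}
There are a problem with two smooth bounded sample losses, satisfying
\textbf{A1}--\textbf{A2}, and a choice of trial points for the bSQH algorithm
with $M=1$ and $\hat\eps_{k+1}=\eps_k/2$, such that the iterates are bounded,
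satisfy \eqref{eq:gap} with $e^{(k)}=2/(k+1)$, and almost surely have a
nonstationary accumulation point.
\end{proposition}

\begin{proof}
Choose smooth functions $\Phi_1,\Phi_2$ that equal $4$ outside $(-1,3)$ and
have the following values and derivatives:
\[
\begin{array}{c|cc|cc|c}
 u&\Phi_1&\Phi_1'&\Phi_2&\Phi_2'&J_B'\\ \hline
 0&1&1&2&-1&0\\
 1&2&1&3&1&1\\
 2&3&1&1&-1&0
\end{array}
\]
Let $u^{(0)}=1$, $\hat\eps_0=1$, $\mu=2$ and $\eta=1/4$. With the following
trial points, all values of $\eps$ belong to $\{1,\frac12,\frac14,\dots\}$.

At $u^{(k)}=1$, try $w=1-1/\eps$, which maximizes the augmented HP function of
either sample. For $\eps\le1/2$ its loss is $4$, and it is rejected. For
$\eps=1$ we have $w=0$, the loss drops by $1$, and it is accepted. The
quantity \eqref{eq:gap1d} is then zero.

At $u^{(k)}=0$, try $w=2$ if sample $2$ is drawn and $\hat\eps_k\le1/(k+1)$.
At $u^{(k)}=2$, try $w=1$ if sample $1$ is drawn and $\hat\eps_k\le1/(k+1)$.
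For these two moves, \eqref{eq:trial} reads $2\ge2\eps$ and $1\ge\eps/2$,
respectively, and both hold. Each move has length at most $2$ and lowers the
sampled loss by $1$, so it is accepted at once. Since $J_B'(0)=J_B'(2)=0$, the
quantity \eqref{eq:gap1d} is at most $2/(k+1)$. In all remaining cases, take
$w=u^{(k)}$. This point satisfies \eqref{eq:trial} and \eqref{eq:accept}, and
\eqref{eq:gap1d} vanishes.

While the iterate rests at $0$ or $2$, the value $\hat\eps_k$ is halved at
each step, so it eventually stays below $1/(k+1)$. Almost surely, both samples
are drawn infinitely often. Hence the cycle $1\to0\to2\to1$ is completed
infinitely often, although $J_B'(1)=1$.
\end{proof}

Without \eqref{eq:steps}, the conclusion still holds for at least one
accumulation point.

\begin{proposition}
Let \textbf{A1}--\textbf{A2} hold and let the $R_l$ be continuous. Almost
surely, if the iterates are bounded and \eqref{eq:guess} and \eqref{eq:gap}
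hold, then some accumulation point satisfies \eqref{eq:prox}.
\end{proposition}

\begin{proof}
Fix a batch $D$ of size $M$. Almost surely, for every $n$ it is drawn $n$
times in a row after iteration $n$. By continuity, $|J_D|\le S$ on the bounded
set of iterates for some $S$. Summing \eqref{eq:accept} over such a run shows
that one of its steps has squared length at most $2S/(\eta n)$. Thus the steps
tend to zero along a subsequence. A further subsequence of the iterates
converges, and Theorem \ref{thm:main} applies.
\end{proof}

Likewise, a restriction such as \eqref{eq:guess} is needed even in full-batch
mode. For $J_B(u)=u^2/2$, $u^{(0)}=1$, $\eta=1$ and $\hat\eps_k=(k+2)^2$, the
exact maximizers $u^{(k+1)}=(1-(k+2)^{-2})u^{(k)}$ are all accepted, and they
converge to the nonstationary point $1/2$.

\section*{Conclusion}

The convergence theorem for the bSQH method was derived from a two-sided
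comparison of the increments of the loss and of the HP functions. This
comparison bounds the augmentation parameters and turns approximate
maximization of the augmented HP functions into an inequality for the loss, in
which lower semicontinuity suffices to pass to the limit. The result applies
to every accumulation point in full-batch mode. In mini-batch mode it applies
to those approached with vanishing steps, and this qualification cannot be
removed.

\end{document}
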